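# A short proof of the oracle property in median regression with Lasso-type penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider median regression with a fixed number of covariates and a separate Lasso penalty on each coefficient. Xu and Ying (2010) established the oracle property when the error density is continuous and positive near the median, the averaged Gram matrix has a positive definite limit, and the penalties are of smaller order than $\sqrt n$ on the nonzero coefficients and of larger order on the others. We give a short, self-contained proof under the same conditions. One deterministic inequality yields both exact sparsity and a linear representation of the estimator. No preliminary consistency result, empirical process bound or argmin theorem is needed. The argument also covers random perturbation with i.i.d. weights and, given suitable standard errors and a restriction on the error tails, tuning by the Bayesian information criterion.

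**Keywords** Median regression · Least absolute deviations · Lasso · Oracle property · Monotonicity · Bayesian information criterion

## 1 Introduction

Least absolute deviation, or $L_1$, regression is a standard way to fit a linear model whose errors may have heavy tails. Let

$$Y_i=\beta_0^Tx_i+e_i,\qquad 1\le i\le n,\tag{1}$$

with $x_i,\beta_0\in\mathbb R^p$ and $p$ fixed. The $L_1$ estimator $\hat\beta_{L_1}$ minimizes

$$L_n(\beta)=\sum_{i=1}^n|Y_i-\beta^Tx_i|.\tag{2}$$

Adding the Lasso penalty of Tibshirani (1996) to a loss function sets some estimated coefficients to zero. Fan and Li (2001) asked that such a procedure have the oracle property: it should remove the null variables with probability tending to one, and estimate the other coefficients as if the submodel were known. Zou (2006) achieved this for least squares by giving each coefficient its own tuning parameter. Wang et al. (2007) and Xu and Ying (2010) did so for the loss (2), and Zou and Yuan (2008) and Wu and Liu (2009) for quantile losses.

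The existing proofs have several stages. Xu and Ying (2010) expand the loss by means of a maximal inequality for Euclidean classes. They then establish consistency, an inequality for penalized quadratic forms, a limit law for small penalties, $\sqrt n$-consistency and sparsity, and arrive at their main result, Theorem 3. The shortest earlier argument we know is that of Zou and Yuan (2008). It combines the identity of Knight (1998) with an argmin theorem for convex processes whose limit takes the value $+\infty$. It then removes the null variables by bounding the $j$th score by $\sum_i|x_{ij}|$. That last step generally requires penalties of order at least $n$, whereas the theorem of Xu and Ying allows, for example, $\sqrt n\log n$. Fan et al. (2014) treat growing dimension under further conditions on the density and the design. Hejný et al. (2025) treat general losses, with penalties of order $\sqrt n$, by empirical process methods.

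In this paper we prove the theorem of Xu and Ying by a single comparison. Project the estimator onto the true submodel, and join the projection by a segment to the linear statistic that it should approximate. We compare the objective function at the estimator with its values on this segment. An interior point shows that the segment is short, and the endpoint then shows that the estimator equals its projection. The probabilistic input is Chebyshev's inequality at finitely many fixed points, together with the Lindeberg central limit theorem.

The ingredients have a long history. Uniform linearity of regression scores is classical (Bickel 1975). It was derived from monotonicity by Brown (1985) and Ritov (1987), and from convexity by Bai et al. (1992) and Niemiro (1992). Our proof of it tests a monotone map at a nearby point, a device that goes back to Minty (1962). Localizing a convex problem along a segment is the method of Pollard (1991) and Hjort and Pollard (1993). Comparing an estimator with its projection appears in Fan and Li (2001) and Hejný et al. (2025). Our contribution is to merge these last two steps into inequality (10) below, which makes the intermediate limit theorems unnecessary.

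Section 2 gives the conditions and linearizes the score. Section 3 proves the inequality. The oracle property follows in Sect. 4.1, which completes the main argument. Sections 4.2 and 4.3 apply it to the perturbation method and, under an added condition, to the choice of tuning parameters. Section 5 contains a brief discussion.

## 2 The penalized $L_1$ estimator and its score

Let $\hat\beta_n$ be any measurable choice of minimizer of

$$L_n(\beta)+\sum_{j=1}^p\lambda_{nj}|\beta_j|,\tag{3}$$

where the $\lambda_{nj}\ge0$ may depend on the data. We use the conditions of Xu and Ying (2010).

**(C.1)** The errors are i.i.d. with median zero. Their distribution function $F$ has a density $f$ that is continuous and positive near zero.

**(C.2)** The $x_i$ form a nonrandom sequence, and $n^{-1}\sum_{i\le n}x_ix_i^T$ converges to a positive definite matrix $V^2$.

By (C.2), $L_n$ is coercive for large $n$, so a minimizer exists. For $u\in\mathbb R^p$, write $u^{(1)}$ for the first $s$ coordinates and $u^{(2)}$ for the others, where $1\le s<p$ and $\beta_0^{(2)}=0$. Let $V_1^2$ be the leading $s\times s$ block of $V^2$. Put $H=2f(0)V^2$ and $H_1=2f(0)V_1^2$, and let $c>0$ be the smallest eigenvalue of $H$. Norms are Euclidean, with the operator norm for matrices.

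We work with $u=\sqrt n(\beta-\beta_0)$ and $z_i=x_i/\sqrt n$, and define

$$\ell_n(u)=\sum_{i=1}^n\big(|z_i^Tu-e_i|-|e_i|\big),\qquad S_n(u)=\sum_{i=1}^nz_i\operatorname{sgn}(z_i^Tu-e_i),\qquad W_n=-S_n(0).$$

Thus $\ell_n(u)=L_n(\beta)-L_n(\beta_0)$. Since $|a|\ge|b|+(a-b)\operatorname{sgn}(b)$,

$$\ell_n(u)-\ell_n(v)\ge S_n(v)^T(u-v)\quad\text{for all }u,v.\tag{4}$$

By (C.2), $\sum_i\|z_i\|^2$ converges. Taking successive differences gives $\|x_n\|^2/n\to0$, and hence $m_n:=\max_{i\le n}\|z_i\|\to0$. The Lindeberg theorem therefore gives

$$W_n=\sum_{i=1}^nz_i\operatorname{sgn}(e_i)\xrightarrow{d}N(0,V^2).\tag{5}$$

**Proposition 1** *Let $R_n(v)=S_n(v)+W_n-Hv$. Under (C.1)–(C.2), $\sup_{\|v\|\le M_n}\|R_n(v)\|=o_p(1)$ whenever $M_n=O_p(1)$.*

*Proof* Fix $v$, and put $t_i=z_i^Tv$ and $D_i=\operatorname{sgn}(t_i-e_i)+\operatorname{sgn}(e_i)$. Then $|D_i|\le2$, and $D_i=0$ unless $e_i$ lies between $0$ and $t_i$. Since $\max_i|t_i|\to0$, for large $n$ and uniformly in $i$,

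$$ED_i=2F(t_i)-1=\{2f(0)+o(1)\}t_i,\qquad ED_i^2\le4|F(t_i)-F(0)|=o(1).$$

So $S_n(v)+W_n=\sum_iz_iD_i$ has mean tending to $Hv$ and covariance tending to zero. Hence $R_n(v)=o_p(1)$ for each fixed $v$.

For uniformity it suffices to treat a constant radius $M$. Adding (4) to the same inequality with its arguments exchanged gives $\{S_n(w)-S_n(v)\}^T(w-v)\ge0$. Therefore

$$R_n(v)^T(w-v)\le\|R_n(w)\|\,\|w-v\|+\|H\|\,\|w-v\|^2.\tag{6}$$

Let $\mathcal N$ be a fixed finite $\delta$-net of the ball of radius $M+2\delta$. If $\|v\|\le M$ and $R_n(v)\ne0$, choose $w\in\mathcal N$ within $\delta$ of $v+2\delta R_n(v)/\|R_n(v)\|$. Then $\|w-v\|\le3\delta$, and the left side of (6) is at least $\delta\|R_n(v)\|$. Thus

$$\sup_{\|v\|\le M}\|R_n(v)\|\le3\max_{w\in\mathcal N}\|R_n(w)\|+9\|H\|\delta.$$

The maximum is $o_p(1)$ and $\delta>0$ is arbitrary. □

## 3 A finite sample inequality

Let $\hat u=\sqrt n(\hat\beta_n-\beta_0)$. We shall approximate $\hat u^{(1)}$ by $\xi_n=H_1^{-1}W_n^{(1)}$. The score is needed only on the set

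$$B_n=\{v:\|v^{(1)}-\xi_n\|\le1,\ v^{(2)}=0\}.$$

Define

$$\mu_n=n^{-1/2}\sum_{j\le s}\lambda_{nj},\qquad \nu_n=n^{-1/2}\min_{j>s}\lambda_{nj},$$

$$\varepsilon_n=\mu_n+\sup_{v\in B_n}\|R_n(v)\|,\qquad \tau_n=\nu_n-\sup_{v\in B_n}\|S_n(v)\|.$$

The next statement is deterministic.

**Proposition 2** *If $\varepsilon_n<c$ and $\tau_n>0$, every minimizer of (3) satisfies*

$$\hat u^{(2)}=0\qquad\text{and}\qquad\|\hat u^{(1)}-\xi_n\|\le\varepsilon_n/c.\tag{7}$$

*Proof* Put $h=\hat u^{(1)}-\xi_n$. For $t\in[0,1]$ with $t\|h\|\le1$, the point $v=(\xi_n+th,\,0)$ belongs to $B_n$, and

$$\hat u-v=\big((1-t)h,\ \hat u^{(2)}\big),\qquad S_n^{(1)}(v)=tH_1h+R_n^{(1)}(v).$$

By (4) and $h^TH_1h\ge c\|h\|^2$,

$$\ell_n(\hat u)-\ell_n(v)\ge(1-t)\|h\|\big\{ct\|h\|-\|R_n(v)\|\big\}-\|S_n(v)\|\,\|\hat u^{(2)}\|.\tag{8}$$

In the variable $u$, the penalty is $P_n(u)=\sum_j\lambda_{nj}|\beta_{0j}+u_j/\sqrt n|$. The triangle inequality and $\beta_0^{(2)}=0$ give

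$$P_n(\hat u)-P_n(v)\ge-\mu_n(1-t)\|h\|+\nu_n\|\hat u^{(2)}\|.\tag{9}$$

Since $\hat u$ minimizes $\ell_n+P_n$, the sum of (8) and (9) yields

$$(1-t)\|h\|\big(ct\|h\|-\varepsilon_n\big)+\tau_n\|\hat u^{(2)}\|\le0.\tag{10}$$

If $\|h\|>\varepsilon_n/c$, we can choose $t$ with $\varepsilon_n/c<t\|h\|<\min(1,\|h\|)$. This makes the left side of (10) positive, a contradiction. Hence $\|h\|\le\varepsilon_n/c<1$. We may therefore take $t=1$ in (10), which gives $\hat u^{(2)}=0$. □

## 4 The oracle property and the two-stage procedure

### 4.1 Oracle property

The remaining condition of Xu and Ying (2010) concerns the tuning parameters.

**(C.3)** In probability, $\lambda_{nj}/\sqrt n\to0$ for $j\le s$ and $\lambda_{nj}/\sqrt n\to\infty$ for $j>s$.

The following is their Theorem 3. Write $\Sigma=V_1^{-2}/\{4f(0)^2\}$.

**Theorem 1** (Oracle property) *Under (C.1)–(C.3),*

(a) $P(\hat\beta_n^{(2)}=0)\to1$;

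(b) $\sqrt n(\hat\beta_n^{(1)}-\beta_0^{(1)})=\xi_n+o_p(1)\xrightarrow{d}N(0,\Sigma)$.

*Proof* By (5), $B_n$ lies in a ball about the origin of radius $O_p(1)$. Proposition 1 then gives $\sup_{B_n}\|R_n\|=o_p(1)$, and so $\sup_{B_n}\|S_n\|=O_p(1)$. By (C.3), $\varepsilon_n\to0$ and $\tau_n\to\infty$ in probability. Hence (7) holds with probability tending to one, which gives (a) and the equality in (b). Finally, (5) shows that $\xi_n$ has a centered normal limit with covariance $H_1^{-1}V_1^2H_1^{-1}=\Sigma$. □

*Remark 1* The conclusion holds for all minimizers at once, since the hypotheses of Proposition 2 do not involve the minimizer. The tuning parameters may depend on the errors in any way, and no moment of the errors is assumed.

### 4.2 Distributional approximation

Xu and Ying (2010, Theorem 4) estimate the distribution of $\hat\beta_n$ by random weighting, following Rao and Zhao (1992). We take the weights $\omega_i$ to be i.i.d., positive and independent of the data, with mean and variance one. Let $\hat\beta_n^*$ minimize

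$$\sum_{i=1}^n\omega_i|Y_i-\beta^Tx_i|+\sum_{j=1}^p\lambda_{nj}|\beta_j|,$$

and let $P^*$ denote probability given the data.

**Theorem 2** *Under (C.1)–(C.3) and with these weights, $P^*(\hat\beta_n^{*(2)}=0)\to1$ in probability, and the conditional law of $\sqrt n(\hat\beta_n^{*(1)}-\hat\beta_n^{(1)})$ converges weakly to $N(0,\Sigma)$ in probability.*

*Proof* Multiply the $i$th terms of $\ell_n$, $S_n$ and $W_n$ by $\omega_i$. Inequality (4) persists because $\omega_i>0$. The new $W_n$ has bounded second moment, so it is $O_p(1)$. Also $E(\omega_iD_i)=ED_i$ and $E(\omega_iD_i)^2=2ED_i^2$. Thus Propositions 1 and 2 apply under the joint law of data and weights. As in Theorem 1, they give $P(\hat\beta_n^{*(2)}=0)\to1$ and, after subtracting the representation of $\hat\beta_n^{(1)}$,

$$\sqrt n(\hat\beta_n^{*(1)}-\hat\beta_n^{(1)})=H_1^{-1}\sum_{i=1}^n(\omega_i-1)z_i^{(1)}\operatorname{sgn}(e_i)+o_p(1).$$

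Given the data, the sum has mean zero and covariance tending to $V_1^2$. Its Lindeberg sum at level $\delta$ is at most

$$\sum_{i=1}^n\|z_i\|^2\,E\big[(\omega_1-1)^2I(m_n|\omega_1-1|>\delta)\big]\to0.$$

So its conditional law tends to $N(0,V_1^2)$. By Markov's inequality, events whose joint probability tends to zero have $P^*$-probability tending to zero in probability. Both assertions follow. □

### 4.3 Selection of tuning parameters

Let $a_j$ be the coordinates of $\hat\beta_{L_1}$ and $b_j>0$ their estimated standard errors. Xu and Ying (2010) take

$$\lambda_{nj}=\eta\big(\sqrt n\,b_j/|a_j|\big)^\gamma,\qquad\eta>0,\ \gamma>1.\tag{11}$$

If $a_j=0$, we set $\lambda_{nj}=n+\sum_i|x_{ij}|$, which forces the $j$th estimate to be zero. They choose $(\eta,\gamma)$ by a Bayesian information criterion. Up to a positive factor, the criterion is

$$\mathrm{BIC}(\beta)=L_n(\beta)+\kappa_nk(\beta),\qquad\kappa_n=\frac{\log n}{2n}L_n(\hat\beta_{L_1}),$$

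where $k(\beta)$ is the number of nonzero coordinates. Their Theorem 5 asserts the oracle property for the selected estimator. We prove it under the condition below. The last clause is an added restriction, and Remark 2 shows that it cannot simply be dropped.

**(C.4)** $\beta_{0j}\ne0$ for $j\le s$; each $\sqrt n\,b_j$ converges in probability to a positive constant; and $\kappa_n=o_p(\sqrt n)$.

**Theorem 3** *Assume (C.1), (C.2) and (C.4), and let $\hat\beta_n$ be computed from (11) at a fixed pair $(\eta,\gamma)$. Any estimator $\tilde\beta_n$ with $\mathrm{BIC}(\tilde\beta_n)\le\mathrm{BIC}(\hat\beta_n)$ has properties (a) and (b) of Theorem 1. In particular, this holds for an estimator that minimizes BIC over the family (11).*

*Proof* Let $M_n=(\|W_n\|+2)/c$. By Proposition 1, with probability tending to one, $\|R_n\|\le1$ on the ball of radius $M_n$. On that ball, (4) gives $\ell_n\ge-M_n\|W_n\|$. For $u$ outside the ball, put $v=M_nu/\|u\|$. Then $S_n(v)^Tu/\|u\|\ge cM_n-\|W_n\|-1=1$, so (4) gives $\ell_n(u)\ge\ell_n(v)+\|u\|-M_n$. Hence, with probability tending to one,

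$$\ell_n(u)\ge\|u\|-K_n\quad\text{for all }u,\qquad K_n=M_n(1+\|W_n\|)=O_p(1).\tag{12}$$

Since $\min\ell_n\le0$, (12) shows that $\hat\beta_{L_1}$ is $\sqrt n$-consistent. Thus $\lambda_{nj}=O_p(1)$ for $j\le s$ and $\lambda_{nj}^{-1}=O_p(n^{-\gamma/2})$ for $j>s$. So (C.3) holds and Theorem 1 applies to $\hat\beta_n$. Also $L_n(\hat\beta_{L_1})\ge\sum_i|e_i|-K_n$ by (12), so $\kappa_n\to\infty$ in probability by the law of large numbers.

Next, by Proposition 1,

$$\ell_n(u)=\int_0^1u^TS_n(tu)\,dt=\tfrac12u^THu-W_n^Tu+o_p(1)\tag{13}$$

uniformly on balls of radius $O_p(1)$. In particular, $\ell_n(\hat u)=O_p(1)$. Put $\tilde u=\sqrt n(\tilde\beta_n-\beta_0)$. With probability tending to one, $k(\hat\beta_n)\le s$, and therefore

$$\|\tilde u\|-K_n+\kappa_n\{k(\tilde\beta_n)-s\}\le\ell_n(\tilde u)+\kappa_n\{k(\tilde\beta_n)-s\}\le\ell_n(\hat u)=O_p(1).\tag{14}$$

Since $\kappa_n\to\infty$, this forces $k(\tilde\beta_n)\le s$ with probability tending to one. It also gives $\|\tilde u\|\le s\kappa_n+O_p(1)=o_p(\sqrt n)$, so the first $s$ coordinates of $\tilde\beta_n$ are nonzero with probability tending to one. These two facts prove (a).

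Now (14) gives $\tilde u=O_p(1)$ and, with probability tending to one, $\ell_n(\tilde u)\le\ell_n(\hat u)$. When $u^{(2)}=0$, the quadratic in (13) equals $\frac12(u^{(1)}-\xi_n)^TH_1(u^{(1)}-\xi_n)$ plus a term free of $u$. Hence

$$c\|\tilde u^{(1)}-\xi_n\|^2\le\|H\|\,\|\hat u^{(1)}-\xi_n\|^2+o_p(1)=o_p(1),$$

which proves (b). □

*Remark 2* The clause $\kappa_n=o_p(\sqrt n)$ holds if $E|e_1|^\alpha<\infty$ for some $\alpha\in(2/3,1]$, which includes Cauchy errors. Indeed,

$$L_n(\hat\beta_{L_1})\le\sum_i|e_i|\le\Big(\sum_i|e_i|^\alpha\Big)^{1/\alpha}=O_p(n^{1/\alpha}).$$

Some tail restriction is necessary. Suppose that $P(|e_1|>t)=t^{-1/3}$ for large $t$, which (C.1) permits. Then $\max_{i\le n}|e_i|>n^{5/2}$ with probability tending to one. Inequality (12), which uses only (C.1)–(C.2), gives $\kappa_n/n\to\infty$ in probability, while

$$L_n(0)-\min L_n\le\sum_i|x_i^T\beta_0|+K_n=O_p(n).$$

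So, with probability tending to one, $\beta=0$ has a smaller BIC than every other vector. It is also the penalized estimator for large $\eta$, so the criterion selects the empty model.

## 5 Discussion

The main difficulty in proving the oracle property for the $L_1$ loss is exact sparsity. An expansion of the loss with an $o_p(1)$ remainder shows that $\hat u^{(2)}$ is small, but not that it vanishes. The usual remedy is to prove a rate of convergence first and then examine the score in a separate argument.

In (10), the error from the null coordinates is proportional to $\|\hat u^{(2)}\|$, so the penalty absorbs it. The error from the other coordinates is proportional to $1-t$, so it disappears at the end of the segment. Moreover, the score is evaluated only near the explicit statistic $\xi_n$, so nothing about $\hat\beta_n$ has to be known in advance. This is why one inequality can replace the separate proofs of consistency, rate, sparsity and convergence of minimizers.

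The finite net in Proposition 1 relies on $p$ being fixed, and we make no claim for growing dimension.
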